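# Memory-Optimal SGD based on Incomplete $U$-statistics: The Sample–Memory Trade-off of Every Pairwise Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When a risk is an expectation over pairs of observations, a learning algorithm that reads its data sequentially can only form a pair if it still remembers one of its members. In this paper, we ask how a memory of $M$ bits is best spent, and answer the question kernel by kernel. We propose a nonuniform incomplete $U$-statistic in which each observation is stored for a time that depends on its value. We prove that, for *every* pairwise kernel, its worst-case variance around a reference distribution is within logarithmic factors of that of *any* unbiased one-pass algorithm with the same memory, in any dimension. The cost of limited memory is given by an explicit mixed norm of the kernel. We then remove the unbiasedness requirement and determine the minimax error for every scalar kernel, at all sample sizes. As a consequence, a variance-reduced Stochastic Gradient Descent (SGD) algorithm built on this estimator is minimax optimal for every smooth, strongly convex pairwise problem. This holds up to factors that are polylogarithmic or polynomial in the condition number and, for short streams, in the dimension of the parameter.

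## 1 Introduction

Bipartite ranking, similarity learning and pairwise clustering all lead to risks whose natural estimate is a $U$-statistic of degree two. At large scale this statistic is replaced by an *incomplete* one, which averages over a small set of pairs [2, 3]. Papa, Clémençon and Bellet [1] showed that SGD benefits from building its gradient estimates in this way. They concluded by asking for nonuniform sampling schemes that balance statistical performance against computation and memory, since a distribution over all tuples is too large to maintain. Nonuniform designs on a stored data set have been studied since [4].

Memory has mostly been addressed by online algorithms that pair each new point with a buffer of past points [5, 6, 7]. A buffer of size one already gives the worst-case rate $n^{-1/2}$ [8]. For the square loss, the buffer can be replaced by a few moments [9]. These results do not say how much memory a *given* loss requires, which points should be kept, or whether a sketch could do much better than any buffer.

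Lower bounds against arbitrary algorithms are available for particular problems. These include frequency moments [10, 11], uniformity testing [12], correlation detection [13], planted structures [14], entropy [15] and high-dimensional testing [16]. General kernels are considered in [17], which gives spectral and discrepancy lower bounds in a different model, where two parties know their distributions and there is no sample size. To our knowledge, no matching bounds valid for every kernel were known for streams of observations.

In this paper, we establish such bounds. For a kernel $h$, the least root mean squared error achievable without bias from $n$ observations and $M$ bits is, up to logarithmic factors,

$$\frac{\sigma(h)}{\sqrt n}+\frac{\|h\|_2}{n}+\frac{\|h\|_*}{\sqrt{nM}},\qquad\text{where}\quad \|h\|_*^2=\min_{\substack{a,b\ge0\\ \mathbb E a+\mathbb E b=1}}\mathbb E\,\frac{\|h(X,Y)\|^2}{a(X)+b(Y)}.$$

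The first two terms are the error of the complete $U$-statistic, and the third is the cost of limited memory. The bound is attained by keeping $x$ for a time proportional to $a(x)$ and $y$ for a time proportional to $b(y)$. For pairs read from a stream, this answers the question of [1]: the optimal sampling intensity has the additive form $a(x)+b(y)$. Random features, hashing, coresets and all other encodings of the past can improve on it by logarithmic factors at most.

The main difficulty is the lower bound. It rests on a Cramér–Rao inequality for algorithms with bounded memory (Lemma 2), which holds for streams of any length. The hard distributions are then read off the dual of $\|\cdot\|_*$, so no assumption on the spectrum or eigenfunctions of the kernel is needed. We borrow two ideas. Bounding the conditional mean of a score given a short message comes from [18] (see also [12]). Reducing a perturbation of a nonzero signal to a perturbation of zero is in the spirit of [19], and a related marking argument appears in [15].

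Section 2 describes the model. Section 3 presents the gradient estimator and establishes its optimality. Section 4 derives the generalization bounds, Section 5 works out examples, and Section 6 concludes. Complete proofs are given in the Appendix.

## 2 Background and Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix, and $\|\cdot\|_{op}$ is the operator norm. The letters $c,C$ denote positive universal constants whose values may change from line to line.

### 2.1 Pairwise means under a memory constraint

Observations belong to $\mathcal X=\mathcal Y=\{1,\dots,N\}$, so that each occupies about $\log_2N$ bits. The reference laws $P_0,Q_0$ are uniform. Any laws whose probabilities are multiples of $1/N$ reduce to this case by splitting atoms. We write $\mathbb E_0$ for the expectation under $P_0\otimes Q_0$. All $L_2$ norms $\|\cdot\|_2$ and inner products of functions refer to these laws. The unknown laws range over

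$$\mathcal P=\{(P,Q):P\le2P_0,\ Q\le2Q_0\}.$$

A *kernel* is any map $h:\mathcal X\times\mathcal Y\to\mathbb R^q$, and $\mu_{P,Q}(h)$ is its mean under $P\otimes Q$. It is *centered* if $\mathbb E_0h=0$, which can be arranged by subtracting a known constant. The data $(X_t,Y_t)$, $t\le n$, are i.i.d. with law $P\otimes Q$.

**Definition 1.** *An $M$-bit algorithm starts from a fixed state $W_0$, computes states $W_t=f_t(W_{t-1},X_t,Y_t,\omega)\in\{0,1\}^M$, and outputs $F=f(W_n,\omega)\in\mathbb R^q$. The maps $f_t,f$ are arbitrary and may depend on the kernel. The random seed $\omega$ is independent of the data and costs no memory.*

The minimax error over $M$-bit algorithms is

$$R_{n,M}(h)=\inf_F\sup_{(P,Q)\in\mathcal P}\mathbb E\|F-\mu_{P,Q}(h)\|^2 .$$

We write $R^{u}_{n,M}(h)$ when the infimum is restricted to algorithms that are unbiased on $\mathcal P$. We set $\mathcal L=\log(3nNMq)$. The upper bounds need room for a few points and for the output:

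$$M\ge C_0\,\mathcal L\,(q+\mathcal L),\tag{1}$$

where $C_0$ is a large universal constant.

### 2.2 Pairwise risk minimization

Let $H(x,y;\theta)$ be convex and $l$-smooth in $\theta\in\mathbb R^q$. Assume that the risk $L(\theta)=\mu_{P,Q}(H(\cdot\,;\theta))$ is $\alpha$-strongly convex for all $(P,Q)\in\mathcal P$, and put $\kappa=l/\alpha$. We denote its minimizer by $\theta^*$, and the minimizer under $(P_0,Q_0)$ by $\theta_0$. Our object is the minimax excess risk of $M$-bit algorithms for this particular loss:

$$\mathcal E_{n,M}(H)=\inf_{\hat\theta}\sup_{(P,Q)\in\mathcal P}\mathbb E[L(\hat\theta)-L(\theta^*)].$$

## 3 Gradient Estimation based on Nonuniform Incomplete $U$-Statistics

### 3.1 Sampling pairs through lifetimes

The first-order Hoeffding projections of $h$ are measured by

$$\sigma(h)=\sup_{|v|\le1}\big\|\mathbb E_0[h(\cdot,Y)v(Y)]\big\|_2+\sup_{|u|\le1}\big\|\mathbb E_0[h(X,\cdot)u(X)]\big\|_2 .$$

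The cost of memory is measured by the norm

$$\|h\|_*=\min_{h=h'+h''}\ \mathbb E_0\|h'(X,\cdot)\|_2+\mathbb E_0\|h''(\cdot,Y)\|_2 .$$

**Proposition 1.** *With the convention $0/0=0$,*

$$\|h\|_*^2=\min\Big\{\mathbb E_0\frac{\|h(X,Y)\|^2}{a(X)+b(Y)}:\ a,b\ge0,\ \mathbb E_0a+\mathbb E_0b=1\Big\}.\tag{2}$$

Take $a,b$ attaining the minimum in (2), and an integer $m\ge1$. The *lifetime* $A(x)$ is the least power of two that is at least $1+ma(x)$. Define $B(y)$ from $b$ in the same way. Each observation is stored for its lifetime and is paired with all observations of the other sample that arrive in the meantime. Let $\nu(x,y)$ be the number of $(s,t)\in\{1,\dots,n\}^2$ with $-B(y)\le t-s\le A(x)$. Our estimator, of Horvitz–Thompson type, is

$$\bar U(h)=\sum_{s,t\le n}\mathbb I\{-B(Y_t)\le t-s\le A(X_s)\}\,\frac{h(X_s,Y_t)}{\nu(X_s,Y_t)}.\tag{3}$$

Constant lifetimes give a sliding window. The accuracy of (3) is described by

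$$V(h)=\frac{\sigma(h)}{\sqrt n}+\frac{\|h\|_2}{n}+\frac{\|h\|_*}{\sqrt{nM}}.$$

**Proposition 2.** *For all $(P,Q)\in\mathcal P$, the statistic (3) is unbiased and*

$$\mathbb E\|\bar U(h)-\mu_{P,Q}(h)\|^2\le C\Big(\frac{\sigma(h)^2\log(2n)}{n}+\frac{\|h\|_2^2}{n^2}+\frac{\|h\|_*^2}{nm}\Big).$$

*Under (1), it has an exactly unbiased $M$-bit implementation with variance at most $C\mathcal LV(h)^2$.*

### 3.2 Optimality for every kernel

**Theorem 1.** *For every centered kernel $h$ and all $n,M$ satisfying (1),*

$$c\,\mathcal L^{-5}\,V(h)^2\le R^u_{n,M}(h)\le C\mathcal L\,V(h)^2 .$$

Beyond the requirement (1), the memory needed to match the complete $U$-statistic is therefore $\|h\|_*^2/(\sigma(h)^2+\|h\|_2^2/n)$, up to logarithmic factors.

A biased algorithm has one more option: it may discard a part of the kernel whose mean is small throughout $\mathcal P$. The next result shows that it has no other. Define

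$$\|h\|_\square=\sup_{|u|,|v|\le1}\|\mathbb E_0[h(X,Y)u(X)v(Y)]\|,\qquad \rho(h)=\min_k\ \{\|h-k\|_\square+V(k)\},\tag{4}$$

where the minimum is over all kernels $k$.

**Theorem 2.** *Let $h$ be any centered kernel and assume (1).*

1. *For every $n$,*
$$\frac{c\,\rho(h)^2}{q^2\mathcal L^{11}}\le R_{n,M}(h)\le C\mathcal L\,\rho(h)^2 .$$
*The upper bound is attained by $\bar U(k)$, where $k$ attains the minimum in (4).*

2. *If $n\ge4q^3N^2$, then $R_{n,M}(h)\ge c\,\mathcal L^{-5}V(h)^2\ge c\,\mathcal L^{-5}\rho(h)^2$.*

The lower bounds in both theorems hold for all $M\ge1$.

**Remark 1.** *Both theorems extend to one-sample statistics with a symmetric kernel, whose target is $\mu_{P,P}$. A two-sample algorithm can be fed the odd and even observations. Conversely, $\mu_{P,Q}=2\mu_{S,S}-\frac12\mu_{P,P}-\frac12\mu_{Q,Q}$ with $S=(P+Q)/2$, so three copies of a one-sample algorithm solve the two-sample problem.*

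## 4 Generalization Bounds

Let $h=\nabla_\theta H(\cdot\,;\theta_0)$, which is a centered kernel. It is observed in [1] that variance reduction by SVRG [20] requires an exact gradient, which is out of reach for $U$-statistics. As in streaming SVRG [21], we estimate this gradient instead. On the first half of the stream, we compute the estimate $F$ of $\nabla L(\theta_0)=\mu_{P,Q}(h)$ given by Theorem 2. Each pair $(X,Y)$ of the second half then yields one step, starting from $\theta_0$:

$$\theta_{k+1}=\theta_k-\gamma_k\big(\nabla_\theta H(X,Y;\theta_k)-\nabla_\theta H(X,Y;\theta_0)+F\big),\qquad\gamma_k=\frac2{\alpha(k+4\kappa)}.\tag{5}$$

**Theorem 3.** *For every loss as in Section 2.2, every $n\ge2$ and every $M$ satisfying (1),*

$$\frac{c}{\kappa^2q^2\mathcal L^{11}}\cdot\frac{\rho(h)^2}{\alpha}\ \le\ \mathcal E_{n,M}(H)\ \le\ C\kappa^3\mathcal L\cdot\frac{\rho(h)^2}{\alpha}.$$

*The upper bound is attained by (5). If $n\ge4q^3N^2$, then $q^2\mathcal L^{11}$ can be replaced by $\mathcal L^5$, and $\rho(h)^2$ can be replaced on both sides by*

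$$\frac1n\Big(\sigma(h)^2+\frac{\|h\|_*^2}{M}\Big).$$

The lower bound applies to all learning algorithms, whether or not they use gradients or store observations. Up to the stated factors, the whole trade-off between data and memory is determined by the gradient of the loss at a single point.

## 5 Examples

We illustrate Theorem 1 with three scalar kernels. We use the bound $\sigma(h)\le2\|h\|_{op}$, where $h$ acts as an integral operator on $L_2$. We also use that the dual norm of $\|\cdot\|_*$ is the largest $L_2$ norm of a row or column.

**Ranking.** For the AUC kernel $h(x,y)=\mathrm{sign}(x-y)$ with $N\ge2$, we have $\sigma(h)\ge c$ and $\|h\|_*\le1$. The minimal memory (1) is enough, in agreement with [8].

**Local similarity.** Identify $\mathcal X$ with a discrete torus. Let $h(x,y)=\mathbb I\{x-y\in S\}-\pi$, where $S$ is a neighborhood of measure $\pi\le1/2$. All rows and columns have the same norm, so $\|h\|_*^2=\|h\|_2^2=\pi(1-\pi)$, while $\sigma(h)\le2\pi$. A sliding window is optimal. Matching the complete statistic takes at least $\min(n,1/\pi)$ bits, up to logarithmic factors, whatever sketch is used.

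**Rare hard examples.** Take $\pi N$ nonconstant rows of a Walsh–Hadamard matrix and set the other rows to zero. Then $\|h\|_2^2=\pi$, $\|h\|_*=\pi$ and $\sigma(h)\le2/\sqrt N$. Let $\pi=N^{-1/4}$, $M\le\sqrt N$ and $n\ge N$. Up to logarithmic factors, a sliding window has variance $\pi/(nM)$, whereas (3) has variance $\pi^2/(nM)$. Nonuniform lifetimes gain a polynomial factor.

## 6 Conclusion and Perspectives

We have determined, up to the stated factors, how the accuracy of pairwise estimation and learning depends on memory, separately for each kernel. An incomplete $U$-statistic is always nearly optimal, provided that its sampling intensity has a suitable additive form.

The results concern degree two, a single pass, and the worst case over $\mathcal P$. We have not optimized the logarithms or the powers of $\kappa$, and we do not know whether the factor $q^2$ in Theorem 2 is needed. The optimal lifetimes solve a convex program whose size grows with $N$, so approximating them cheaply is a question of practical interest. A kernel-by-kernel theory for triplets remains open.

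## Appendix – Technical Proofs

### A. Proofs of Propositions 1 and 2

*Proposition 1.* We may assume $h\neq0$. Given an optimal decomposition, put $a(x)=\|h'(x,\cdot)\|_2/\|h\|_*$ and $b(y)=\|h''(\cdot,y)\|_2/\|h\|_*$. Since $\|h\|^2/(a+b)\le\|h'\|^2/a+\|h''\|^2/b$, the expectation in (2) is at most $\|h\|_*^2$.

Conversely, given $a,b$, take $h'=ah/(a+b)$ and $h''=bh/(a+b)$. The Cauchy–Schwarz inequality gives $\|h\|_*^2\le(\mathbb E_0a+\mathbb E_0b)\,\mathbb E_0[\|h\|^2/(a+b)]$. ∎

*Proposition 2.* Unbiasedness follows from the definition of $\nu$. Let $D=\min(n,\max(A(x),B(y)))$. Then $\nu\ge nD/2$, and each index $s$ belongs to $\nu_s\le3D$ of the pairs counted by $\nu$. Hence

$$\frac{\nu_s}{\nu}\le\frac6n,\qquad\frac1\nu\le\frac2{n^2}+\frac4{nm(a+b)}.$$

Apply the Hoeffding decomposition to (3). The second-order terms contribute at most $\mathbb E[\|h\|^2/\nu]\le8\|h\|_2^2/n^2+16\|h\|_*^2/(nm)$.

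The projection on $X_s$ is, up to a constant, $x\mapsto\mathbb E_Q[h(x,Y)(\nu_s/\nu)(x,Y)]$. There are at most $C\log(2n)$ level sets of $\min(A,n)$, and on each of them $\nu_s/\nu$ is a function of $y$ alone. So this projection has variance at most $C\log(2n)\sigma(h)^2/n^2$. The same holds for each $Y_t$, which proves the variance bound.

For the implementation, take $m=\lfloor cM/\mathcal L\rfloor$ and room for $14m+12\mathcal L$ time-stamped points. At any time, the number of live points is a sum of independent indicators with mean at most $8m$. By Chernoff's bound, an overflow occurs with probability at most $ne^{-12\mathcal L}$.

Round each term of (3), independently and without bias, to the grid of step $\|h\|_2/(n^2\sqrt q)$. As $\max\|h\|\le N\|h\|_2$, the running sum takes $Cq\mathcal L$ bits. Also record the observations at one uniformly drawn index pair $(s,t)$. Output the rounded sum if there was no overflow, and $n^2$ times the $(s,t)$ term of (3) otherwise.

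Given the data, the output has mean $\bar U(h)$ in both cases. Its conditional variance is at most $\|h\|_2^2/n^2$ in the first case and $n^4N^2\|h\|_2^2$ in the second. The total variance thus grows by at most $C\|h\|_2^2/n^2$. ∎

### B. An information inequality for bounded memory

From now on, $\tau=(nM)^{-1/2}$. We use the matrix Chernoff bound [23, Theorem 5.1.1]. If $\Gamma_i$ are independent positive semidefinite $D\times D$ matrices with $\|\Gamma_i\|_{op}\le b$, then

$$\mathbb E\Big\|\sum_i\Gamma_i\Big\|_{op}\le2\Big\|\sum_i\mathbb E\Gamma_i\Big\|_{op}+b\log D.\tag{6}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_t\in\mathbb R^D$ be independent and centered, with $\|\xi_i\|^2\le b$ and $\mathbb E\xi_i\xi_i^T\preceq sI$. For any random variable $W$ with at most $2^M$ values,*

$$\mathbb E\Big\|\mathbb E\Big[\sum_i\xi_i\,\Big|\,W\Big]\Big\|^2\le CM(ts+b\log D).$$

*Proof.* Let $e_w$ be a unit vector in the direction of the conditional mean given $W=w$. By Jensen's inequality, the left side is at most $\mathbb E\max_w\langle e_w,\sum_i\xi_i\rangle^2$. Symmetrize with independent signs $\epsilon_i$. Given the $\xi_i$, each sum $\sum_i\epsilon_i\langle e_w,\xi_i\rangle$ is sub-Gaussian with variance proxy at most $\|\sum_i\xi_i\xi_i^T\|_{op}$. The expected maximum of the $2^M$ squares is therefore at most $CM\,\mathbb E\|\sum_i\xi_i\xi_i^T\|_{op}$. Apply (6). ∎

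In the next lemma, one stream $(Z_t)$ carries information about a hidden vector $g$, and another stream $(V_t)$ is pure noise. The lemma bounds how well a small memory can correlate the noise with $g$.

**Lemma 2.** *Let $0<\lambda\le1$, $r\le2N$ and $g\sim\mathcal N(0,I_r)$. Given $g$, let $Z_1,\dots,Z_n$ be i.i.d. on a finite set, with probabilities $p_g(z)>0$ that are smooth in $g$. Put $s_g=\nabla_g\log p_g$. Assume that there are matrices $\Gamma(z)$ such that, for all $g$ and $z$,*

$$s_g(z)s_g(z)^T\preceq\Gamma(z),\quad-\nabla_g^2\log p_g(z)\preceq\Gamma(z),\quad\mathrm{Tr}\,\Gamma(z)\le C,\quad\mathbb E[\Gamma(Z_1)|g]\preceq C\lambda^2I.$$

*Let $V_1,\dots,V_n$ be i.i.d. and independent of $(g,Z)$. Let $\psi_t\in\mathbb R^{q\times r}$ be a centered function of $V_t$ such that, for all vectors $e$ and matrices $E$,*

$$\|\psi_t\|\le\tau/\lambda,\qquad\mathbb E\|\psi_te\|^2\le\tau^2\|e\|^2,\qquad\mathbb E\langle\psi_t,E\rangle^2\le\tau^2\|E\|^2.\tag{7}$$

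*Then the output $F$ of any deterministic $M$-bit algorithm reading $(Z_t,V_t)_{t\le n}$ satisfies*

$$\Big|\mathbb E\Big\langle F,\sum_t\psi_tg\Big\rangle\Big|\le C\mathcal L\sqrt{\mathsf v},\qquad\text{where }\ \mathsf v=\mathbb E\|F-\mathbb E[F|g]\|^2 .$$

*Proof.* Let $\mathcal F_t$ be generated by $g$ and the first $t$ inputs. Put $F_t=\mathbb E[F|\mathcal F_t]$ and $d_t=F_t-F_{t-1}$. Then $F_t$ is a function of $(g,W_t)$, and $\sum_t\mathbb E\|d_t\|^2=\mathsf v$.

Cut time into consecutive blocks of length $\ell=\lceil\lambda^{-2}\rceil\le2\lambda^{-2}$, the last one possibly shorter. Write $s_t=s_g(Z_t)$. For a block $I=(t_0,t_1]$, set

$$\Lambda=\sum_{t\in I}s_t,\qquad\Psi=\sum_{t\in I}\psi_t,\qquad\zeta=g-\Lambda,\qquad\Delta=F_{t_1}-F_{t_0}.$$

The vector $\Psi g$ is $\mathcal F_{t_1}$-measurable and is centered given $\mathcal F_{t_0}$. Hence

$$\mathbb E\langle F,\Psi g\rangle=\mathbb E\langle\Delta,\Psi\Lambda\rangle+\mathbb E\langle\Delta,\Psi\zeta\rangle.\tag{8}$$

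*First term.* Let $\Lambda_{<t}$ and $\Psi_{<t}$ be the partial sums within the block. Then $\Psi\Lambda$ is a sum of martingale differences, and

$$\mathbb E\langle\Delta,\Psi\Lambda\rangle=\sum_{t\in I}\mathbb E\langle d_t,\ \psi_t\Lambda_{<t}+\Psi_{<t}s_t+\psi_ts_t\rangle .$$

The increment $d_t$ is a function of $(g,W_{t-1},Z_t,V_t)$, and $(Z_t,V_t)$ is independent of the past given $g$. We may therefore replace $\Lambda_{<t}$ and $\Psi_{<t}$ by their conditional means $\hat\Lambda$ and $\hat\Psi$ given $(g,W_{t-1})$. Lemma 1, applied conditionally on $g$, gives

$$\mathbb E\|\hat\Lambda\|^2\le CM\mathcal L,\qquad\mathbb E\|\hat\Psi\|^2\le CM\mathcal L\tau^2/\lambda^2 .$$

By (7) and $\mathbb E[s_ts_t^T|g]\preceq C\lambda^2I$, it follows that

$$\mathbb E\|\psi_t\hat\Lambda+\hat\Psi s_t+\psi_ts_t\|^2\le CM\mathcal L\tau^2=C\mathcal L/n.$$

By Cauchy–Schwarz, the first terms of (8) sum over all blocks to at most $C\sqrt{\mathcal L\mathsf v}$ in absolute value.

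*Second term.* Given only $Z_I=z$, the vector $g$ has density proportional to $e^{-\Phi}$, where

$$\Phi(g)=\|g\|^2/2-\sum_{t\in I}\log p_g(z_t).$$

We have $\nabla\Phi=\zeta$ and $\nabla^2\Phi\preceq\beta I$, with $\beta=\beta(z)=1+\|\sum_{t\in I}\Gamma(z_t)\|_{op}$. By (6), $\mathbb E\beta\le C\mathcal L$. Translation invariance of Lebesgue measure and Taylor's formula give, for every $e$,

$$1=\mathbb E[e^{\Phi(g)-\Phi(g-e)}|z]\ge\mathbb E[e^{\langle e,\zeta\rangle-\beta\|e\|^2/2}|z].\tag{9}$$

In particular, $\mathbb E[\zeta|Z_I]=0$.

Suppose first that there is a single block. Then $\mathbb E\langle F,\Psi\zeta\rangle=0$ by conditioning on $(Z,V)$, and $\mathbb E\langle F_0,\Psi\zeta\rangle=0$ by conditioning on $(g,Z)$. So the second term vanishes.

Otherwise there are at most $2n\lambda^2$ blocks. Write $W_{t_1}=f_I(W_{t_0},Z_I,V_I)$. For fixed $w$ and $z$, define

$$\Psi_{w,z}=\mathbb E[\Psi\,|\,f_I(w,z,V_I)],\qquad K_{w,z}=\mathbb E[\Psi_{w,z}^T\Psi_{w,z}].$$

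Jensen's inequality and (7) give $\|K_{w,z}\|_{op}\le k:=\ell\tau^2$. Lemma 1 gives $\mathrm{Tr}\,K_{w,z}\le CM\mathcal L\tau^2/\lambda^2$.

Now $\Delta$ and $\zeta$ are functions of $(g,Z_I,W_{t_0},W_{t_1})$, while $V_I$ is independent of $(g,Z_I,W_{t_0})$. Therefore

$$(\mathbb E\langle\Delta,\Psi\zeta\rangle)^2=(\mathbb E\langle\Delta,\Psi_{W_{t_0},Z_I}\zeta\rangle)^2\le\mathbb E\|\Delta\|^2\ \mathbb E\max_w\zeta^TK_{w,Z_I}\zeta .$$

The maximum over $w$ accounts for everything the algorithm has learned about $g$ before the block.

We linearize the quadratic form with an independent standard Gaussian vector $\gamma$, as in [24]. For $K=K_{w,z}$, inequality (9) yields

$$\mathbb E\big[e^{\zeta^TK\zeta/(4\beta k)}\big|z\big]=\mathbb E\big[e^{\langle K^{1/2}\gamma,\zeta\rangle/\sqrt{2\beta k}}\big|z\big]\le\mathbb E\,e^{\gamma^TK\gamma/(4k)}\le e^{\mathrm{Tr}K/(2k)}.$$

Summing over the $2^M$ states and using Jensen's inequality,

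$$\mathbb E\big[\max_w\zeta^TK_{w,z}\zeta\,\big|\,z\big]\le\beta\,\big(4kM+2\max_w\mathrm{Tr}K_{w,z}\big).$$

The expectation of the right side is at most $CM\mathcal L^2\tau^2/\lambda^2=C\mathcal L^2/(n\lambda^2)$. Cauchy–Schwarz over the blocks then bounds the sum of the second terms of (8) by $C\mathcal L\sqrt{\mathsf v}$. ∎

### C. Hard distributions for a given kernel

**Lemma 3.** *Suppose that an estimator $F$ of a parameter $\vartheta(P,Q)\in\mathbb R^q$ has mean squared error at most $R$ on $\mathcal P$. Then $\|\vartheta(P,Q)-\vartheta(P_0,Q_0)\|\le5\sqrt{nR}$ on $\mathcal P$.*

*Proof.* Along the segment from $(P_0,Q_0)$ to $(P,Q)$, the Fisher information of the sample at position $t\in[0,1)$ is at most $2n/(1-t)$. Hence $\|\frac d{dt}\mathbb EF\|\le\sqrt{2nR/(1-t)}$. Integrate, and add the biases at the two ends, each at most $\sqrt R$. ∎

In the rest of this section and in Sections D and E, we fix a centered kernel $h$ and an $M$-bit algorithm with mean squared error at most $R$ on $\mathcal P$. Let $h=h_1(x)+h_2(y)+\bar h(x,y)$ be the Hoeffding decomposition under $P_0\otimes Q_0$.

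For $|u|\le1$, let $P_u$ have density $1+(u-\mathbb E_0u)/2$ with respect to $P_0$, and define $Q_v$ likewise. Then $(P_u,Q_v)\in\mathcal P$ and

$$\mu_{P_u,Q_v}(h)=\tfrac12\mathbb E_0[h_1u]+\tfrac12\mathbb E_0[h_2v]+\tfrac14\mathbb E_0[\bar h\,u(X)v(Y)].\tag{10}$$

Taking indicators of points for $u$ and $v$, Lemma 3 gives

$$\max\|\bar h\|\le CN^2\sqrt{nR}.\tag{11}$$

We use three further devices.

*Signed samples.* A signed sample with mean $u$ is a pair $(U,S)$ with $U$ uniform, $S\in\{\pm1\}$ and $\mathbb E[S|U]=u(U)$. Returning $U$ if $S=1$, and a fresh uniform point otherwise, produces a draw from $P_u$.

*Averaging out the bias.* Consider a smooth family in $\mathcal P$ indexed by $\eta\in[0,q]^q$. Write $\mu(\eta)$ for the target and $\bar F(\eta)$ for the mean of $F$. If $\eta$ is uniform on the cube, then

$$\mathbb E_\eta\,\mathrm{div}\,\mu(\eta)\le\mathbb E_\eta\,\mathrm{div}\,\bar F(\eta)+2\sqrt R .\tag{12}$$

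Indeed, integrating in $\eta_j$ shows that $\partial_j(\mu_j-\bar F_j)$ has average at most $2\sqrt R/q$.

*Truncation.* Fix a smooth odd function $T$ with $T(t)=t$ on $[-\frac14,\frac14]$, $|T|\le\frac12$, $|T'|\le1$ and $|T''|\le C$. Put $\delta=(1024\mathcal L)^{-1/2}$. If $g$ is standard Gaussian and $\|e\|\le1$, then $|\delta\langle g,e\rangle|>\frac14$ with probability at most $2e^{-32\mathcal L}$.

**Definition 2.** *Let $0<\lambda\le1$. A kernel $G$ is $\lambda$-simple if, possibly after exchanging $x$ and $y$, it factors as $G(x,y)=\psi(y)\varphi(x)$, where $\varphi(x)\in\mathbb R^r$, $\psi(y)\in\mathbb R^{q\times r}$ and $r\le2N$. We require $\|\varphi(x)\|\le1$, $\mathbb E_0\varphi\varphi^T\preceq\lambda^2I$, and that $\psi(Y)$ satisfy the bounds (7) under $Q_0$.*

**Lemma 4.** *Let $G$ be $\lambda$-simple. Suppose that $\lambda\ge q^{3/2}\tau$, or that the algorithm is unbiased and $\lambda\ge1/(2N)$. Then $\langle\bar h,G\rangle\le C\mathcal L^{3/2}\sqrt R$.*

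*Proof.* Draw $g\sim\mathcal N(0,I_r)$ and run the algorithm under $(P_u,Q_{v/2})$, where

$$u(x)=T(\delta\langle g,\varphi(x)\rangle),\qquad v(y)=T(\delta\langle g,\chi(y)\rangle),\qquad\chi(y)=\psi(y)^T\eta .$$

In the first case, $\eta$ ranges over $[0,q]^q$ and we use (12). In the second case, we take $\eta=0$ and use $\mathrm{div}\,\mu=\mathrm{div}\,\bar F$. In both cases, $\|\chi\|\le1$, $\mathbb E_0\chi\chi^T\preceq\lambda^2I$ and $\|\psi\|\le2N$. We fix $\eta$ and estimate both divergences, averaged over $g$.

For each $(x,y)$, truncation is inactive outside an event of probability at most $4e^{-32\mathcal L}$. By Cauchy–Schwarz,

$$\big(\mathbb E_g\|\nabla_\eta v(y)-\delta\psi(y)g\|^2\big)^{1/2}+\big\|\mathbb E_g[u(x)\nabla_\eta v(y)]-\delta^2G(x,y)\big\|\le CNe^{-8\mathcal L}.\tag{13}$$

Since $\nabla_\eta v$ is odd in $g$, the term in $h_2$ averages to zero. So (10), (11) and (13) give

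$$\mathbb E_g\,\mathrm{div}\,\mu\ge\tfrac18\delta^2\langle\bar h,G\rangle-C\sqrt R .$$

To differentiate $\bar F$, generate each input from three independent signed samples $(U,S)$, $(U',S')$ and $(U'',S'')$, with means $u$, $v$ and $v'$. The first produces $X_t$. A fair coin selects which of the other two produces $Y_t$, whose law is then $Q_{(v+v')/2}$. Differentiating in $v$ is thus the same as differentiating in $v'$ at $v'=0$. Hence

$$\mathbb E_g\,\mathrm{div}\,\bar F=\mathbb E\Big\langle F,\sum_tS_t''\,\nabla_\eta v(U_t'')\Big\rangle ,$$

where the $V_t=(U''_t,S''_t)$ are uniform and independent of $g$ and of the other signed samples. The summands are independent and centered given $g$. By (13), replacing $\nabla_\eta v$ with $\delta\psi g$ changes the right side by at most $C\sqrt{nR}\,Ne^{-8\mathcal L}\le C\sqrt R$.

Set $\psi_t=S''_t\psi(U''_t)$ and $Z_t=(U_t,S_t,U'_t,S'_t)$. Up to a constant,

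$$\log p_g(Z)=\log(1+Su(U))+\log(1+S'v(U')).$$

The hypotheses of Lemma 2 therefore hold with $\Gamma=C(\varphi(U)\varphi(U)^T+\chi(U')\chi(U')^T)$. Apply that lemma conditionally on the seed, the coins and the fresh points. The average of $\mathsf v$ is at most $R$, so

$$\mathbb E_g\,\mathrm{div}\,\bar F\le C(\delta\mathcal L+1)\sqrt R.$$

Comparing the two divergences proves the lemma. ∎

Call a kernel $G$ *admissible* if $\|G(x,\cdot)\|_2\le\tau$ and $\|G(\cdot,y)\|_2\le\tau$ for all $x,y$. Admissible kernels form the unit ball of the norm dual to $\tau\|\cdot\|_*$.

**Lemma 5.** *For every integer $J\ge0$, an admissible kernel decomposes as*

$$G=\sum_{0\le i<J}(G_i+G_i')+G_{\rm rest},$$

*where $G_i/2$ and $G_i'/2$ are $2^{-i}$-simple and $\|G_{\rm rest}\|_2\le\sqrt N\tau2^{-J}$. If $q=1$, then $G'_i=0$, and $G_{\rm rest}$ is admissible with $\|G_{\rm rest}\|_{op}\le\tau2^{-J}$.*

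*Proof.* For scalar functions $f$, put $\mathcal Gf=\mathbb E_0[f(X)G(X,\cdot)]$ and $\mathcal G'f=\mathbb E_0[f(Y)G(\cdot,Y)]$. Let $(f_j)$ be an orthonormal eigenbasis of $\mathcal G^*\mathcal G$, with eigenvalues $s_j^2$. For all $x$,

$$\sum_js_j^2f_j(x)^2=\|G(x,\cdot)\|_2^2\le\tau^2,\tag{14}$$

and in particular $s_j\le\tau$.

Let $\lambda_i=2^{-i}$. Let $\Pi_i$ project, in the variable $x$, onto the $f_j$ with $\lambda_{i+1}<s_j/\tau\le\lambda_i$. Let $\Pi_{\ge i}$ project onto those with $s_j/\tau\le\lambda_i$. Define $\Pi_i'$ and $\Pi'_{\ge i}$ in the variable $y$ from $\mathcal G'$. The decomposition is the telescoping sum given by

$$G_i=\Pi_i\Pi'_{\ge i}G,\qquad G_i'=\Pi_{\ge i+1}\Pi_i'G,\qquad G_{\rm rest}=\Pi_{\ge J}\Pi'_{\ge J}G .$$

We have $\|G_{\rm rest}\|_2^2\le\|\Pi_{\ge J}G\|_2^2\le N\tau^2\lambda_J^2$.

For $j$ in the range of $\Pi_i$, let $\varphi_j=s_jf_j/\tau$, and let the $j$th column of $\psi$ be $(\tau/s_j)\Pi'_{\ge i}\mathcal Gf_j$. Then $G_i=\psi\varphi$. Moreover, $\|\varphi\|\le1$ by (14), and $\mathbb E_0\varphi\varphi^T\preceq\lambda_i^2I$. The three bounds (7) hold for $\psi/2$, as follows.

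- Bessel's inequality gives $\|\psi(y)\|\le(2/\lambda_i)\|(\Pi'_{\ge i}G)(\cdot,y)\|_2$. The square of the last norm is a partial sum in the analogue of (14) for $\mathcal G'$, so that norm is at most $\tau$.
- The functions $\mathcal Gf_j/s_j$ are orthonormal, so $\|\psi e\|_2\le\tau\|e\|$.
- If $E$ has columns $E_j$, then $\langle\psi,E\rangle=\Pi'_{\ge i}\mathcal G'^*\big(\sum_j(\tau/s_j)f_jE_j\big)$. Its $L_2$ norm is at most $\tau\lambda_i\cdot(2/\lambda_i)\|E\|$.

The same argument, with $x$ and $y$ exchanged, applies to $G_i'$.

If $q=1$, the two families of projections select the same terms of the singular value decomposition of $G$. Then $G'_i=0$ and $G_{\rm rest}=\Pi_{\ge J}G=\Pi'_{\ge J}G$, which gives the last claim. ∎

### D. Proofs of Theorem 1 and of Theorem 2, part 2

The upper bound is Proposition 2. For the lower bounds, assume that the algorithm is unbiased or that $n\ge4q^3N^2$.

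Choose an admissible $G$ with $\langle\bar h,G\rangle=\tau\|\bar h\|_*$. Apply Lemma 5 with the least $J$ such that $2^{-J}\le1/(2N)$. In (2) we always have $a+b\le N$, so $\|\bar h\|_2\le\sqrt N\|\bar h\|_*$. Hence $\langle\bar h,G_{\rm rest}\rangle\le\tau\|\bar h\|_*/2$. Lemma 4 applies to each of the $2J\le C\mathcal L$ other pieces, and we obtain

$$\tau\|\bar h\|_*\le C\mathcal L^{5/2}\sqrt R.\tag{15}$$

For $|v|\le1$, put $f=h_1+\frac12\mathbb E_0[\bar h(\cdot,Y)v(Y)]$. We claim that $\|f\|_2\le C\sqrt{nR}$.

If the algorithm is unbiased, its variance is at least that of the complete $U$-statistic, because the counts are complete and sufficient for $\mathcal P$ (see [22]). Under $(P_0,Q_v)$ that variance is at least $\|f\|_2^2/n$, and under $(P_0,Q_0)$ it is at least $\|\bar h\|_2^2/n^2$.

If $n\ge4q^3N^2$, apply (12) to $(P_u,Q_v)$ with $u=\langle\eta,f\rangle/(\sqrt n\|f\|_2)$, which satisfies $|u|\le1$. Here $\mathrm{div}\,\mu=\|f\|_2/(2\sqrt n)$. The score of the sample has second moment at most $1$, so $\mathrm{div}\,\bar F\le\sqrt R$. This proves the claim.

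The claim and its mirror image give $\|h_1\|_2+\|h_2\|_2+\sigma(h)\le C\sqrt{nR}$. We also have $\|h\|_2\le Cn\sqrt R$. In the unbiased case, this follows from the variance bound above. In the other case, it follows from $\|h\|_2^2\le N\sigma(h)^2$, which is obtained by taking random signs for $v$ in the definition of $\sigma$.

Finally, $\|h\|_*\le\|\bar h\|_*+\|h_1\|_2+\|h_2\|_2$. Together with (15), this yields $V(h)\le C\mathcal L^{5/2}\sqrt R$. ∎

### E. Proof of Theorem 2, part 1

The bias of $\bar U(k)$ is at most $4\|h-k\|_\square$, so Proposition 2 gives the upper bound.

For the lower bound, $\rho$ is a norm, and an estimator for $h$ estimates each of its coordinates. It therefore suffices to prove $\rho(h)\le C\mathcal L^{11/2}\sqrt R$ for $q=1$. We first control each term of $V$ separately, and then find one approximation of $h$ that serves for all of them.

Put $\varepsilon=C\mathcal L^{5/2}\sqrt R$ with $C$ large. The dual ball of $\|\cdot\|_\square$ is $\mathcal K=\mathrm{conv}\{u\otimes v:|u|,|v|\le1\}$. Each $G\in\mathcal K$ can be written as $\langle\varphi(x),\psi(y)\rangle$ with vectors of norm at most $1$. We write $\Sigma_\varphi=\mathbb E_0\varphi\varphi^T$.

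**Step 1: there is $k_1$ with $\|\bar h-k_1\|_\square+\tau\|k_1\|_*\le\varepsilon$.**

By duality, we must show that $\langle\bar h,G\rangle\le\varepsilon$ for every admissible $G\in\mathcal K$. Apply Lemma 5 with the least $J$ such that $2^{-J}\le\tau$. Lemma 4 handles the $J\le C\mathcal L$ pieces $G_i$. It also handles the remainder, once we show that $G_{\rm rest}/6$ is $\tau$-simple.

Each $G_i$ has a factorization whose two supremum norms have product at most $2^{i+1}\tau$. These products sum to at most $4$. Balancing and concatenating the factorizations of $G$ and of the $-G_i$, we get $G_{\rm rest}=\langle\varphi,\psi\rangle$ with $\|\varphi\|^2,\|\psi\|^2\le5$. Restricting to the span of these vectors, we may assume that the dimension is at most $2N$.

Now change basis twice:

$$\varphi_1=D_1^{-1/2}\varphi,\qquad\psi_1=D_1^{1/2}\psi,\qquad D_1=I+\Sigma_\varphi/\tau^2,$$
$$\varphi_2=D_2^{1/2}\varphi_1,\qquad\psi_2=D_2^{-1/2}\psi_1,\qquad D_2=I+\Sigma_{\psi_1}/\tau^2 .$$

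The kernel is unchanged. Since it is admissible,

$$\|\psi_2(y)\|^2\le\|\psi_1(y)\|^2=\|\psi(y)\|^2+\|G_{\rm rest}(\cdot,y)\|_2^2/\tau^2\le6,$$

and likewise $\|\varphi_2\|^2\le6$. By construction, $\Sigma_{\varphi_1}\preceq\tau^2I$ and $\Sigma_{\psi_2}\preceq\tau^2I$. Finally,

$$\|\Sigma_{\varphi_2}\|_{op}=\|\Sigma_{\varphi_1}^{1/2}D_2\Sigma_{\varphi_1}^{1/2}\|_{op}\le\tau^2+\|G_{\rm rest}\|_{op}^2/\tau^2\le2\tau^2 .$$

Dividing both factors by $\sqrt6$ completes the step.

**Step 2: there is $k_2$ with $\|\bar h-k_2\|_\square+\|k_2\|_2/n\le\varepsilon$.**

By duality, we must bound $\langle\bar h,G\rangle$ for $G=\langle\varphi,\psi\rangle\in\mathcal K$ with $\|G\|_2\le1/n$. Let $g,g'$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $tI$. Generate the data from signed samples with means $u=T(\delta\langle g,\varphi\rangle)$ and $v=T(\delta\langle g',\psi\rangle)$.

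Let $\Lambda$ and $\Lambda'$ be the scores of the two samples in $g$ and $g'$. Given $(g,g')$, they are independent and centered, with covariances at most $Cn\Sigma_\varphi$ and $Cn\Sigma_\psi$. Put $\bar F=\mathbb E[F|g,g']$. Gaussian interpolation gives

$$\frac d{dt}\mathbb EF=\mathbb E\sum_j\partial_{g_j}\partial_{g_j'}\bar F=\mathbb E[(F-\bar F)\langle\Lambda,\Lambda'\rangle]\le Cn\sqrt{R\,\mathrm{Tr}(\Sigma_\varphi\Sigma_\psi)}\le C\sqrt R,$$

because $\mathrm{Tr}(\Sigma_\varphi\Sigma_\psi)=\|G\|_2^2$.

By (10), the mean target is $0$ at $t=0$. By (10), (11) and the truncation bound, it is at least $\delta^2\langle\bar h,G\rangle/4-C\sqrt R$ at $t=1$. The bias is at most $\sqrt R$ at both ends. Hence $\langle\bar h,G\rangle\le C\mathcal L\sqrt R$.

**Step 3: first-order terms.**

Let $|u|,|v|\le1$ and $\|u\|_2^2\le1/n$. Then $\chi^2(P_u^{\otimes n}\,\|\,P_0^{\otimes n})\le1$, so $|\mu_{P_u,Q_v}(h)-\mu_{P_0,Q_v}(h)|\le3\sqrt R$. By (10), both $|\langle h_1,u\rangle|$ and $|\langle\bar h,u\otimes v\rangle|$ are at most $C\sqrt R$.

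By duality, the first bound provides a function $f(x)$ with $\mathbb E_0|h_1-f|+\|f\|_2/\sqrt n\le C\sqrt R$. Thus $\rho(h_1)\le C\sqrt R$, and the same holds for $h_2$.

By homogeneity, the second bound shows that the inequality

$$|\langle k,u\otimes v\rangle|\le\varepsilon\,(\|u\|_\infty^2+p\|u\|_2^2)^{1/2}\,\|v\|_\infty\qquad\text{for all }u,v\tag{16}$$

holds with $k=\bar h$ and $p=n$. So does its mirror image. By Steps 1 and 2, it also holds with $p=0$ for $k=\bar h-k_1$ and for $k=\bar h-k_2$.

**Step 4: a common approximation.**

We use a weak form of Grothendieck's factorization. If (16) holds, there are probability densities $w,w'$ such that

$$|\langle k,u\otimes v\rangle|\le C\varepsilon\mathcal L\,(\mathbb E_0[(w+p)u^2])^{1/2}(\mathbb E_0[w'v^2])^{1/2}\qquad\text{for all }u,v.\tag{17}$$

To see this, apply (16) to an arbitrary centered Gaussian vector $(u,v)$. The Gaussian maximal inequality gives

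$$2\,\mathbb E\langle k,u\otimes v\rangle\le C\varepsilon\mathcal L\max_{w,w'}\mathbb E\big(\mathbb E_0[(w+p)u^2]+\mathbb E_0[w'v^2]\big).$$

The expectations are linear in the covariance of $(u,v)$ and affine in $(w,w')$. By the minimax theorem, one pair $(w,w')$ works for all covariances of trace one. Taking covariances of rank one and optimizing over rescalings $(tu,v/t)$ gives (17).

Apply (17) to the four inequalities of Step 3. Let $w$ now denote the sum of the constant $1$, the four resulting densities on $\mathcal X$, and the optimal weight $a$ for $k_1$ in (2). Then $\mathbb E_0w\le6$ and $1\le w\le6N$. Partition $\mathcal X$ into the at most $C\mathcal L$ dyadic level sets of $w$. On a level set $I$ of measure $\pi_I$, we have $w\le12/\pi_I$. Partition $\mathcal Y$ in the same way.

Fix a rectangle $I\times J$ of the two partitions, and write $k^\circ$ for a kernel $k$ multiplied by its indicator. Put $s=C_1\varepsilon\mathcal L/\sqrt{\pi_I\pi_J}$ with $C_1$ large. Then (17) gives

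$$\|\bar h^\circ-k_i^\circ\|_{op}\le s\quad(i=1,2),\qquad\|\bar h^\circ\|_{op}\le s+C\varepsilon\mathcal L\sqrt{n/\max(\pi_I,\pi_J)} .$$

Obtain $k$ from $\bar h^\circ$ by replacing each singular value $t$ with $(t-s)_+$. This kernel is supported on $I\times J$, and

$$\|\bar h^\circ-k\|_\square\le s\sqrt{\pi_I\pi_J}\le C\varepsilon\mathcal L,\qquad\sigma(k)\le\|k\|_{op}(\sqrt{\pi_I}+\sqrt{\pi_J})\le C\varepsilon\mathcal L\sqrt n .$$

By Weyl's inequality, the singular values of $k$ are at most those of $k_1^\circ$ and at most those of $k_2^\circ$. Hence $\|k\|_2\le\|k_2\|_2\le n\varepsilon$, and

$$\|k\|_*^2\le\min(\pi_I,\pi_J)\,\|k_1^\circ\|_2^2\le\min(\pi_I,\pi_J)\Big(\frac{12}{\pi_I}+\frac{12}{\pi_J}\Big)\|k_1\|_*^2\le\frac{24\,\varepsilon^2}{\tau^2}.$$

Therefore $\rho(\bar h^\circ)\le C\varepsilon\mathcal L$. Summing over the at most $C\mathcal L^2$ rectangles and adding $h_1$ and $h_2$ gives $\rho(h)\le C\mathcal L^{11/2}\sqrt R$. ∎

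### F. Proof of Theorem 3

Multiplying $n$ or $M$ by a constant changes $\rho$, $V$ and $\mathcal L$ by constant factors only.

*Lower bound.* Let $\hat\theta$ have expected excess risk at most $\mathcal E$ on $\mathcal P$. By strong convexity, $\mathbb E\|\hat\theta-\theta^*\|^2\le r:=2\mathcal E/\alpha$. Lemma 3 then gives $\mathbb E\|\hat\theta-\theta_0\|^2\le36nr$.

Keep the final state of the learner, read $n$ more pairs, and compute

$$F=\frac1n\sum_{t=n+1}^{2n}\big(\nabla_\theta H(X_t,Y_t;\theta_0)-\nabla_\theta H(X_t,Y_t;\hat\theta)\big).$$

Each summand has norm at most $l\|\hat\theta-\theta_0\|$. Round it without bias to the grid of step $l\|\hat\theta-\theta_0\|/\sqrt q$. By (1), this is a $2M$-bit algorithm. Given $\hat\theta$, its mean is $\mu_{P,Q}(h)-\nabla L(\hat\theta)$, and $\|\nabla L(\hat\theta)\|\le l\|\hat\theta-\theta^*\|$. Therefore

$$R_{2n,2M}(h)\le l^2r+\frac{2l^2}{n}\,\mathbb E\|\hat\theta-\theta_0\|^2\le C\alpha\kappa^2\mathcal E .$$

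Theorem 2 now gives both lower bounds.

*Upper bound.* Use $M/2$ bits for the first phase. Its output $F$ has mean squared error at most $R=C\mathcal L\rho(h)^2$, and $\mathbb E\|F\|^2\le CnR$ by Lemma 3.

Condition on $F$. The recursion (5) consists of $K=\lfloor n/2\rfloor$ steps of SGD on $\tilde L(\theta)=L(\theta)+\langle F-\mu_{P,Q}(h),\theta\rangle$. The minimizer $\tilde\theta$ of $\tilde L$ satisfies

$$\|\tilde\theta-\theta^*\|\le\|F-\mu_{P,Q}(h)\|/\alpha,\qquad\|\tilde\theta-\theta_0\|\le\|F\|/\alpha .$$

So the stochastic gradient at $\tilde\theta$ has variance at most $\kappa^2\|F\|^2$.

Round each $\theta_k-\theta_0$ without bias to the grid of step $\gamma_K\|F\|/\sqrt q$. Gradient steps on $H$ are nonexpansive, so $\|\theta_k-\theta_0\|\le2\|F\|\sum_{j<k}\gamma_j$. The iterates thus take $Cq\mathcal L$ bits.

Let $e_k=\mathbb E[\|\theta_k-\tilde\theta\|^2\,|\,F]$. As in [25, 1], co-coercivity bounds the second moment of the stochastic gradient at $\theta$ by $2l\langle\nabla\tilde L(\theta),\theta-\tilde\theta\rangle+2\kappa^2\|F\|^2$. Since $\gamma_k\le1/(2l)$, we obtain, rounding included,

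$$e_{k+1}\le(1-\alpha\gamma_k)e_k+3\gamma_k^2\kappa^2\|F\|^2 .$$

Multiplying by $(k+4\kappa)(k+4\kappa-1)$ and summing over $k$ gives $e_K\le28\kappa^2\|F\|^2/(\alpha^2K)$. Consequently,

$$\mathbb E[L(\theta_K)-L(\theta^*)]\le l\,(\mathbb Ee_K+R/\alpha^2)\le C\kappa^3R/\alpha .$$

The last statement of the theorem follows from $\rho\le V$ and $\|h\|_2^2\le N\sigma(h)^2$. ∎
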